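# Quasiconvex functions with a Lipschitz directional derivative: two cones suffice!

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frenk, Gromicho and Zhang showed that a quasiconvex function on $\mathbb R^n$ is quasidifferentiable at a point where it is finite and where its directional derivative exists and is Lipschitz continuous in the direction. This paper gives a short proof of that theorem. The epigraph of the directional derivative splits at height zero into two convex cones. One formula turns each cone into a finite sublinear function, and the derivative is the minimum of these two functions. The argument also yields an explicit quasidifferential. Independently, we show that the decomposition theorem for evenly quasiconvex functions used in the original proof fails as regards lower semicontinuity, and we prove a corrected version.

**Mathematics Subject Classification (2020):** 26B25, 49J52, 90C26.

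**Keywords:** Quasiconvex function, quasidifferentiability, sublinear function, convex cone.

## 1. Introduction

The directional derivative of a finite convex function is sublinear, and so it is described by one compact convex set. The *quasidifferentiable* functions of Demyanov and Rubinov, [4], are those whose directional derivative is a difference of finite sublinear functions, and they are described by two such sets. Frenk, Gromicho and Zhang, [5, Theorem 4.7], proved that a quasiconvex function belongs to this class at every point where it is finite and has a Lipschitz continuous directional derivative $\varphi$.

Their proof has three stages. First, quasiconvex duality is used to write $\varphi$ as the minimum of two sublinear functions, one of which is $+\infty$ outside the closure of the cone of strict descent directions. For lower semicontinuous $\varphi$ this decomposition is due to Crouzeix, [2, 3]. Next, a bounded subgradient is selected on every descent ray in order to extend that function to the whole space. Finally, the sign of the extension is examined outside the cone, and the extension is modified so that the minimum is again $\varphi$. One can shorten this route by quoting Crouzeix's theorem and the extension theorem for convex Lipschitz functions, [1, 7]. The proof then rests on those two theorems, and one must still control the extension outside the cone.

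In this paper we avoid all three stages by splitting the epigraph of $\varphi$ instead of its domain. The two finite sublinear functions can then be written down at once, by the same formula. No duality, closure, boundary point or subgradient selection is involved, and the existence of descent directions is not a separate case. The whole proof consists of Lemma 3.1, Theorem 3.2, Lemma 4.2 and Theorem 4.3. Its only outside ingredient is the textbook description of a finite sublinear function as a support function, which translates the conclusion into the language of sets. The rest of the paper is supplementary. In particular, Section 5 corrects the decomposition theorem [5, Theorem 3.4], which our proof does not use.

## 2. Quasiconvex and sublinear functions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The lower level sets of a function $f:\mathbb R^n\to[-\infty,+\infty]$ are denoted by
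$$\mathcal L_f^{\le}(\alpha):=\{x\in\mathbb R^n: f(x)\le\alpha\},\qquad \alpha\in\mathbb R.$$

**Definition 2.1.** The function $f$ is *quasiconvex* if all these sets are convex or, equivalently, if
$$f(\lambda x+(1-\lambda)y)\le\max\{f(x),f(y)\}$$
for all $x,y\in\mathbb R^n$ and $0<\lambda<1$.

A function $p$ is *positively homogeneous* if $p(\lambda d)=\lambda p(d)$ for all $d$ and all $\lambda>0$. It is *sublinear* if it also omits the value $-\infty$ and satisfies $p(d+e)\le p(d)+p(e)$ for all $d,e$. Clearly the sum and the maximum of two sublinear functions are sublinear. A *convex cone* is a set closed under addition and under multiplication by positive scalars. For the following standard fact see [8, Theorem V.3.1.1].

**Lemma 2.2.** *If $p:\mathbb R^n\to\mathbb R$ is sublinear, then the set*
$$\partial p(0):=\{a\in\mathbb R^n:\langle a,d\rangle\le p(d)\text{ for all }d\in\mathbb R^n\}$$
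*is nonempty, compact and convex, and $p(d)=\max_{a\in\partial p(0)}\langle a,d\rangle$ for every $d$.*

## 3. On the epigraph of a positively homogeneous quasiconvex function

This section combines two classical devices. The first is the rescaling argument which shows that a positively homogeneous quasiconvex function of constant sign is convex, see [10, 2] and, for the nonnegative case, [12, Proposition 5.7]. The second is the extension formula of McShane, [9], whose convex version is studied in [1, 7]. Representing a positively homogeneous function as the infimum of a family of sublinear functions is also a familiar idea, see [4, 6]. Our contribution is to apply McShane's formula directly to the two halves of the epigraph, so that no prior decomposition of the function is needed.

Let $\varphi:\mathbb R^n\to(-\infty,+\infty]$ satisfy $\varphi(0)=0$. For $\sigma\in\{-1,1\}$ introduce the set
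$$K_\sigma:=\{(y,r)\in\mathbb R^n\times\mathbb R:\ \varphi(y)\le r,\ \sigma r>0\}\cup\{(0,0)\}.\tag{3.1}$$
Both sets contain the origin and lie in the epigraph of $\varphi$.

**Lemma 3.1.** *If $\varphi$ is positively homogeneous and quasiconvex, then $K_{-1}$ and $K_1$ are convex cones.*

*Proof.* By homogeneity $\lambda K_\sigma=K_\sigma$ for every $\lambda>0$. Let $(y,r)$ and $(z,s)$ be nonzero elements of $K_\sigma$. The convex set $\mathcal L_\varphi^{\le}(\sigma)$ contains $y/|r|$ and $z/|s|$, and hence their convex combination $(y+z)/(|r|+|s|)$. This gives $\varphi(y+z)\le\sigma(|r|+|s|)=r+s$, and so $(y+z,r+s)\in K_\sigma$. $\square$

Each of these cones produces a finite sublinear function as soon as $\varphi$ is Lipschitz continuous.

**Theorem 3.2.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be positively homogeneous, quasiconvex and Lipschitz continuous with constant $L$. Then the functions*
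$$p_\sigma(d):=\inf\{r+L\|d-y\|:(y,r)\in K_\sigma\},\qquad\sigma\in\{-1,1\},\tag{3.2}$$
*are finite and sublinear, and $\varphi=\min\{p_{-1},p_1\}$.*

*Proof.* Homogeneity gives $\varphi(0)=0$. For every $(y,r)\in K_\sigma$ we have
$$\varphi(d)\le\varphi(y)+L\|d-y\|\le r+L\|d-y\|.$$
Since $(0,0)\in K_\sigma$, it follows that $\varphi(d)\le p_\sigma(d)\le L\|d\|$, and so $p_\sigma$ is finite.

Because $\lambda K_\sigma=K_\sigma$ for $\lambda>0$, the function $p_\sigma$ is positively homogeneous. For $(y,r),(z,s)\in K_\sigma$, Lemma 3.1 and the triangle inequality yield
$$p_\sigma(d+e)\le(r+L\|d-y\|)+(s+L\|e-z\|).$$
Taking infima shows that $p_\sigma$ is sublinear.

Finally, for every nonzero $r>\varphi(d)$ the point $(d,r)$ lies in one of the two cones, and so $\min\{p_{-1}(d),p_1(d)\}\le r$. Letting $r\downarrow\varphi(d)$ completes the proof. $\square$

Observe that both proofs are valid in any real normed space. In the next section we apply them to directional derivatives.

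## 4. Quasidifferentiability of quasiconvex functions

Let $f:\mathbb R^n\to[-\infty,+\infty]$ be finite at $x_0$, and put
$$q_t(d):=\frac{f(x_0+td)-f(x_0)}{t},\qquad t>0.$$
The *Dini upper derivative* is $f'_+(x_0;d):=\limsup_{t\downarrow0}q_t(d)$. When the limit exists, it is called the *directional derivative* and denoted by $f'(x_0;d)$.

**Definition 4.1** ([4]). The function $f$ is *quasidifferentiable* at $x_0$ if $f'(x_0;d)$ exists for all $d$ and there are nonempty compact convex sets $U,V\subseteq\mathbb R^n$ such that
$$f'(x_0;d)=\max_{a\in U}\langle a,d\rangle+\min_{b\in V}\langle b,d\rangle\qquad\text{for all }d\in\mathbb R^n.\tag{4.1}$$
The pair $[U,V]$ is then a *quasidifferential* of $f$ at $x_0$.

The next observation appears in [2]. We include its proof to keep the argument self-contained.

**Lemma 4.2.** *If $f$ is quasiconvex and finite at $x_0$, then $d\mapsto f'_+(x_0;d)$ is positively homogeneous and quasiconvex.*

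*Proof.* For $\lambda>0$ we have $q_t(\lambda d)=\lambda q_{\lambda t}(d)$. For $0<\lambda<1$ the quasiconvexity of $f$ gives
$$q_t(\lambda d+(1-\lambda)e)\le\max\{q_t(d),q_t(e)\}.$$
Now take upper limits as $t\downarrow0$, using that the upper limit of a maximum of two functions is the maximum of their upper limits. $\square$

We arrive at the theorem of Frenk, Gromicho and Zhang, [5, Theorem 4.7].

**Theorem 4.3.** *Let $f:\mathbb R^n\to[-\infty,+\infty]$ be quasiconvex and finite at $x_0$. If $\varphi(d):=f'(x_0;d)$ exists for all $d$ and $\varphi$ is Lipschitz continuous, then $f$ is quasidifferentiable at $x_0$.*

*Proof.* By Lemma 4.2 and Theorem 3.2,
$$\varphi=\min\{p_{-1},p_1\}=u-v,\qquad u:=p_{-1}+p_1,\quad v:=\max\{p_{-1},p_1\}.$$
The functions $u$ and $v$ are finite and sublinear. By Lemma 2.2, relation (4.1) holds with $U=\partial u(0)$ and $V=-\partial v(0)$. $\square$

The converse is immediate, because the right-hand side of (4.1) is Lipschitz continuous in $d$. Notice also that the proof applies unchanged to a Lipschitz continuous Dini upper derivative, and represents it by the right-hand side of (4.1). The existence of the limit is assumed only because Definition 4.1 demands it.

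Formula (3.2) also allows us to read off a quasidifferential from two lower level sets of $\varphi$.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, let $L$ be a Lipschitz constant of $\varphi$ and put*
$$A_\sigma:=\{a\in\mathbb R^n:\ \|a\|\le L,\ \langle a,y\rangle\le\sigma\text{ for all }y\in\mathcal L_\varphi^{\le}(\sigma)\}.$$
*Then $[A_{-1}+A_1,\ -\operatorname{conv}(A_{-1}\cup A_1)]$ is a quasidifferential of $f$ at $x_0$.*

*Proof.* By (3.2), a vector $a$ belongs to $\partial p_\sigma(0)$ exactly when
$$\langle a,d\rangle\le r+L\|d-y\|\qquad\text{for all }d\in\mathbb R^n\text{ and }(y,r)\in K_\sigma.$$
The choice $(y,r)=(0,0)$, $d=a$ gives $\|a\|\le L$. The choice $r=\sigma$, $d=y$ gives the other condition defining $A_\sigma$. Conversely, if $a\in A_\sigma$, then $\langle a,y\rangle\le r$ on $K_\sigma$ by homogeneity, and we may add the inequality $\langle a,d-y\rangle\le L\|d-y\|$.

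Hence $\partial p_\sigma(0)=A_\sigma$. By Lemma 2.2, the functions $u$ and $v$ are therefore the support functions of the nonempty compact convex sets $A_{-1}+A_1$ and $\operatorname{conv}(A_{-1}\cup A_1)$. $\square$

## 5. What is left without Lipschitz continuity?

A function is *evenly quasiconvex* if each of its lower level sets is an intersection of open halfspaces. For background on this class we refer to [11]. Given $\varphi:\mathbb R^n\to(-\infty,+\infty]$, put $D:=\{d:\varphi(d)<0\}$ and, as in [5],
$$\varphi_-(d):=\begin{cases}\varphi(d)&\text{if }d\in\operatorname{cl}D\\+\infty&\text{otherwise,}\end{cases}\qquad\varphi_+(d):=\begin{cases}0&\text{if }d\in\operatorname{cl}D\\\varphi(d)&\text{otherwise.}\end{cases}$$
Suppose that $\varphi$ is positively homogeneous and evenly quasiconvex with $\varphi(0)=0$. Theorem 3.4 of [5] asserts that $\varphi=\min\{\varphi_-,\varphi_+\}$, that $\varphi_-$ and $\varphi_+$ are sublinear, and that all three functions are lower semicontinuous. The last assertion is false, and so that theorem cannot be proved as stated.

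**Example 5.1.** On $\mathbb R^2$ consider the finite positively homogeneous function
$$\varphi(d_1,d_2):=\begin{cases}0&\text{if }d_1>0\text{ and }d_2\le0\\-d_1&\text{otherwise.}\end{cases}$$
The set $\mathcal L_\varphi^{\le}(\alpha)$ equals $\{d:d_1\ge-\alpha\}$ for $\alpha\ge0$, and $\{d:d_1\ge-\alpha,\ d_2>0\}$ for $\alpha<0$. Each of these is an intersection of open halfplanes, so $\varphi$ is evenly quasiconvex. However, $\varphi(1,0)=0$ while $\varphi(1,\varepsilon)=-1$ for every $\varepsilon>0$. Thus neither $\varphi$ nor $\varphi_-$ is lower semicontinuous.

This does not affect the use of that theorem for continuous $\varphi$ in [5, Theorem 4.7]. Moreover, Lemma 3.1 shows that its other assertions survive. For lower semicontinuous $\varphi$ the next result is Crouzeix's decomposition, [2, 3].

**Theorem 5.2.** *Let $\varphi:\mathbb R^n\to(-\infty,+\infty]$ be positively homogeneous and evenly quasiconvex with $\varphi(0)=0$. Then $\varphi=\min\{\varphi_-,\varphi_+\}$, both $\varphi_-$ and $\varphi_+$ are sublinear, and $\varphi_+$ is lower semicontinuous. The function $\varphi_-$ is lower semicontinuous if and only if $\varphi$ is.*

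*Proof.* Let $\varphi(x)>\alpha>0$, and choose $0<\lambda<1$ with $\varphi(\lambda x)>\alpha$. Some open halfspace $\{w:\langle a,w\rangle<b\}$ contains $\mathcal L_\varphi^{\le}(\alpha)$ but not $\lambda x$. It contains the origin, so $b>0$ and $\langle a,x\rangle\ge b/\lambda>b$. Thus $x$ is not in the closure of $\mathcal L_\varphi^{\le}(\alpha)$. This shows that $\mathcal L_\varphi^{\le}(\alpha)$ is closed for $\alpha>0$, and by intersection also for $\alpha=0$.

Consequently $\varphi\le0$ on $\operatorname{cl}D$. It follows that $\varphi=\min\{\varphi_-,\varphi_+\}$ and that $\varphi_+=\max\{\varphi,0\}$ is lower semicontinuous. For real numbers $r>\varphi_+(x)$ and $s>\varphi_+(y)$, Lemma 3.1 applied to $K_1$ gives $\varphi_+(x+y)\le r+s$. Hence $\varphi_+$ is sublinear.

By Lemma 3.1 applied to $K_{-1}$, the set $D$ is a convex cone on which $\varphi$ is subadditive. So $\operatorname{cl}D$ is a convex cone too. To show that $\varphi_-$ is sublinear we must verify
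$$\varphi(x+y)\le\varphi(x)+\varphi(y)\qquad\text{for }x,y\in\operatorname{cl}D.$$
This is already known when $\varphi(x)$ and $\varphi(y)$ are both negative or both zero. By symmetry we may assume that $r:=\varphi(x)<0=\varphi(y)$.

Let $\{w:\langle a,w\rangle<b\}$ be any open halfspace containing $\mathcal L_\varphi^{\le}(r)$. For $z\in D$ and $t>0$ we have $\varphi(x+tz)\le r$, and so $\langle a,x\rangle+t\langle a,z\rangle<b$. Letting $t\to\infty$ gives $\langle a,z\rangle\le0$. By continuity $\langle a,y\rangle\le0$, and therefore $\langle a,x+y\rangle<b$. Since the halfspace was arbitrary, $\varphi(x+y)\le r$, as required.

Finally, if $\varphi$ is lower semicontinuous, then so is $\varphi_-$, because $\operatorname{cl}D$ is closed. The converse follows from $\varphi=\min\{\varphi_-,\varphi_+\}$. $\square$

## 6. Examples

The first example illustrates Corollary 4.4 on a truncated function of the kind considered in [5, Section 6.2]. The other two concern the assumptions of Theorem 4.3.

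**Example 6.1.** Let $g:\mathbb R^n\to\mathbb R$ be convex and differentiable with $c:=\nabla g(x_0)\ne0$, and let $f:=\min\{g,g(x_0)\}$. Then $\varphi(d)=\min\{\langle c,d\rangle,0\}$, and we may take $L=\|c\|$. Since $\mathcal L_\varphi^{\le}(1)=\mathbb R^n$, we get $A_1=\{0\}$. Testing with $y=-c/\|c\|^2$ shows that $A_{-1}=\{c\}$. The resulting quasidifferential is $[\{c\},-\operatorname{conv}\{0,c\}]$.

**Example 6.2.** Continuity of $\varphi$ cannot replace Lipschitz continuity. Let $f(x_1,x_2):=-\sqrt{x_1x_2}$ on the nonnegative quadrant and $f:=0$ elsewhere. This function is continuous, quasiconvex and positively homogeneous, so $f'(0;\cdot)=f$. Since $f(1,\varepsilon)-f(1,0)=-\sqrt\varepsilon$ for $\varepsilon>0$, the derivative is not Lipschitz continuous. Hence $f$ is not quasidifferentiable at the origin.

**Example 6.3.** A Lipschitz continuous Dini upper derivative need not be a directional derivative. Let $f(x):=x(2+\sin\ln|x|)$ for real $x\ne0$, and $f(0):=0$. This function is continuous and has a positive derivative away from $0$, so it is increasing and hence quasiconvex. We have $f'_+(0;d)=2d+|d|$, but $f'(0;d)$ does not exist for any $d\ne0$.
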